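# The Price of Dependence in Crowd-Powered Fact Checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Social networking sites use their users' flags to decide which stories to fact check and when. Kim et al. proposed to check each story at a rate proportional to its posterior rate of misinformation (the CURB rule), and left open what to do when stories are dependent. A verdict on one story is then evidence about others, and an optimal policy may buy verdicts only to learn from them.

In this paper, we allow an arbitrary joint prior on which stories are fake, and unknown exposure dynamics. We assume that the flags of a story follow a known law given its own label and history, and that a check is instantaneous and costs as much as $c$ exposures to misinformation. The benchmark is the best adaptive policy that knows the dynamics. If exposures do not depend on labels or flags, CURB with the exact posterior has competitive ratio at most $2\ln(1+e^{\kappa})/\kappa$, where $\kappa$ measures the information carried by $c$ exposures. This bound on CURB is sharp for every $\kappa$. For homogeneous crowds with bounded likelihood ratios, the best ratio of any online policy that knows the prior is $\Theta(1+1/\kappa)$, and we find its leading constant for weak and for strong crowds. Without a crowd, no online policy has a bounded ratio.

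## 1 Introduction

Professional fact checkers can examine only a small share of the stories on a social networking site, so sites ask their users to flag suspicious ones. Kim et al. [1] turned the choice of what to check into a control problem and derived the CURB algorithm. They treated stories as independent, and named dependent stories, differences between sources and other loss functions as open directions.

Stories do share sources, events and campaigns. A guarantee for this setting must overcome three difficulties.

*— Verdicts are evidence:* suppose that exactly one of $2^\ell$ stories is fake, and that the labels of $\ell$ obscure stories encode which one. The best policy may begin by checking stories that nobody has seen.

*— Exposures are unknown:* which verdicts are worth buying depends on which stories will spread later.

*— The dependence is arbitrary:* the problem does not split into one stopping problem per story.

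**Our approach.** We count exposures to unchecked fake stories and charge $c$ for each check. The main idea is that a verdict gives the benchmark at most one bit of advantage over us. Whenever this advantage changes its belief about a story that is spreading, the flags of that story pass part of it on to us. Each bit can therefore be exploited only for a limited time.

Let
$$\rho(\kappa)=\frac{\ln(1+e^{\kappa})}{\kappa}.$$
Section 2 defines two measures $d\le D$ of the information in one exposure. They agree in the limit of nearly equal flagging probabilities. A crowd is *homogeneous* if the law of a user's reaction depends only on the story's label. Our results are as follows.

I. *CURB is competitive under every prior.* With the exact posterior, its ratio is at most $2\rho(cd)$ if exposures do not depend on labels or flags. It is at most $2\max\{2,\rho(cd)\}$ if they depend on earlier flags and reshares (Theorem 2). For every homogeneous crowd, its worst-case ratio is at least $2\rho(cD)$ (Theorem 7).

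II. *The crowd is necessary.* For a homogeneous crowd, every online policy has ratio at least $\rho(cD)$, whatever its computing power (Theorem 8).

III. *Both extremes are determined.* For homogeneous crowds with bounded likelihood ratios, the best ratio is $(1+o(1))\ln 2/(cD)$ as $cD\to0$. It tends to $e/(e-1)$ as $cD\to\infty$, which is also the limit for a single story known to be fake (Corollary 9).

IV. *The prior can be learned.* With a variant of CURB, using a prior $\nu$ in place of the true prior $\mu$ adds only $O(\mathrm{KL}(\mu\|\nu)/d)$ to the bound on the cost (Theorem 3).

None of the ratios depends on the number of stories, the horizon or the prior.

### 1.1 Related work

The closest work is [1]. Our objective is linear, whereas theirs is quadratic in the rates, and we replace their estimate of the probability of misinformation by the exact posterior. Tschiatschek et al. [2] learn the accuracy of individual users, with independent labels. Gocmen et al. [3] give an asymptotically optimal index rule for review queues whose jobs follow a known Markov chain. They handle limited capacity, which we do not, but in their model serving one job reveals nothing about another.

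With known labels, our problem is ski rental, and Section 3.3 uses the randomized rule of Karlin et al. [4]. For buying information under arbitrary correlations, constant ratios are known against benchmarks that acquire it in a fixed order [5, 7]. Against fully adaptive benchmarks, the correlated Pandora's box problem is essentially equivalent to the uniform decision tree problem [6]. Sellke and Valiant [9] proved a conjecture of Guha and Munagala [8] that Thompson sampling is 2-competitive for mistakes, with independent arms. Our results combine arbitrary dependence with a fully adaptive benchmark.

Bounding cumulative squared error by information is an old idea [10, 11], which Russo and Van Roy [12] used to bound regret by the entropy of the optimal action. We apply it to the information that the *benchmark has paid for*, and this yields a multiplicative guarantee. Our lower bounds combine the pulse-position construction behind capacity per unit cost [13], packed secret sharing [14, 15], and the idea from online set cover [16] that only future requests identify the useful purchase.

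## 2 Problem formulation

### 2.1 Data representation

Let $\mathcal S$ be a finite set of stories. The label vector $Y\in\{0,1\}^{\mathcal S}$ has an arbitrary law $\mu$, and $Y_s=1$ means that $s$ is fake.

We list the exposures that would occur without fact checking as pairs $(s_t,x_t)$, $t=1,\dots,T$. Here $s_t$ is the story shown. The *mark* $x_t$ lies in a finite set and records the user's reaction, such as a flag or a reshare. We write $y_t=Y_{s_t}$.

The story $s_t$ is an arbitrary function of $x_1,\dots,x_{t-1}$ and a random seed $\omega$ independent of $Y$. Exposures are *oblivious* if $s_t$ depends on $\omega$ alone. Fixed sequences are oblivious. So are the self-exciting cascades of [1], cut after $T$ events, if resharing is independent of labels and flags. If fake stories are reshared more often, we put reshares in the marks and use the general model. Shorter streams can be padded with a story known to be genuine.

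### 2.2 The crowd

Given $Y$, $\omega$ and the earlier marks, $x_t$ has law $P_{t,y_t}$. The laws $P_{t,0},P_{t,1}$ have full support and are known functions of $s_t$ and of the earlier marks of that story. This allows herding within a story, and hidden flagging probabilities drawn for each story independently given its label.

Put $P_{t,p}=(1-p)P_{t,0}+pP_{t,1}$. The *strength* $d$ of the crowd is the largest constant such that, for all histories and all $p,q\in[0,1]$,
$$\mathrm{KL}(P_{t,q}\|P_{t,p})\ge d\,(q-p)^2. \tag{1}$$
Logarithms are natural, and $h$ denotes binary entropy.

The crowd is *homogeneous* if the two laws are always the same pair $P_0,P_1$, as in the experiments of [1]. In that case, define
$$D=\mathrm{KL}(P_1\|P_0),\qquad \Lambda=\max_x\frac{P_1(x)}{P_0(x)},\qquad J(z)=\sum_x\frac{(P_1(x)-P_0(x))^2}{P_z(x)}.$$
The function $z\mapsto\mathrm{KL}(P_z\|P_p)$ vanishes with its derivative at $p$, and its second derivative is $J(z)$. Hence $\frac12\min J\le d\le D\le\frac12\max J$. Moreover, $J(z)\ge J(0)/\Lambda$ and $D\le\chi^2(P_1\|P_0)=J(0)$, so
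$$\frac{D}{2\Lambda}\le\frac{J(0)}{2\Lambda}\le d\le D. \tag{2}$$
For binary flags with probabilities $f_1>f_0$, these bounds show that $D/d\to1$ as $f_1\to f_0\in(0,1)$.

### 2.3 The fact checking scheduling problem

A policy may check any stories, one after another, at any moment. In particular, it may check after learning $s_t$ and before exposure $t$ takes place. A check reveals the story's label at once and makes its later exposures harmless. It does not change the exposures of other stories.

Let $M$ be the number of exposures to unchecked fake stories, $K$ the number of checks, and $K^+$ the number of checks that return "fake". For a positive integer $c$, the cost of a policy is $\mathbb E[M+cK]$.

- An *online* policy sees the exposures and marks of its unchecked stories, and its own verdicts. It knows neither the exposure process nor $T$.
- An *informed* policy knows $\mu$, the exposure process and $\omega$. It sees all past marks and its own verdicts. With oblivious exposures, it thus knows every future exposure.

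Let $\mathrm{OPT}$ be the infimum of the costs of informed policies. For a given crowd and price, the *competitive ratio* of an online policy that is told $\mu$ is the least $\alpha$ such that its cost is at most $\alpha\cdot\mathrm{OPT}$ for all $\mathcal S$, $\mu$ and exposure processes.

### 2.4 Estimated probability of misinformation

Our policies start from a prior $\nu$, which equals $\mu$ except in Section 3.3. They multiply it by the likelihoods of the marks they see and condition on their verdicts. Let $p_t$ be the resulting probability that $s_t$ is fake, before any action at step $t$.

The marks of a checked story contribute the same factor to every label vector consistent with the verdict. The posterior would therefore be unchanged if the policy also saw those marks and $\omega$. In particular, computing $p_t$ needs no model of exposures. It may be computationally hard for some priors.

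## 3 Proposed algorithms

We first bound the value of the benchmark's verdicts. We then apply the bound to CURB and to two variants, for strong and weak crowds. Throughout this section, $d>0$.

### 3.1 The value of a verdict

Run an online policy $\mathcal A$ and an informed policy $\mathcal B$ on the same labels and stream, with independent coins. Step $t$ has three parts. First $\mathcal B$ makes its checks. Then $p_t$ is computed. Finally, $\mathcal A$ acts and $x_t$ is drawn, in either order.

At the moment when $p_t$ is computed, let $\mathcal F_t$ be generated by $\omega$, the earlier marks, the coins of $\mathcal B$, and the coins and verdicts of $\mathcal A$ so far. Let $\mathcal G_t$ also contain the verdicts of $\mathcal B$ so far, and put
$$q_t=\mathbb P(y_t=1\mid\mathcal G_t).$$
If $\nu=\mu$, then $p_t=\mathbb E[y_t\mid\mathcal F_t]=\mathbb E[q_t\mid\mathcal F_t]$.

Let $A_t$ and $B_t$ indicate that $s_t$ is unchecked at that moment by $\mathcal A$ and by $\mathcal B$, respectively. Then
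$$\mathbb E M_{\mathcal B}=\sum_t\mathbb E[B_tq_t],\qquad q_t\in\{0,1\}\ \text{ whenever } B_t=0. \tag{3}$$

**Lemma 1.** *If $\mathrm{KL}(\mu\|\nu)<\infty$, then for every $w\in(0,1)$,*
$$\sum_t\mathbb E\,\mathrm{KL}(P_{t,q_t}\|P_{t,p_t})\le\mathrm{KL}(\mu\|\nu)+\mathbb EK^+_{\mathcal B}\,\ln\frac1w+\mathbb E[K_{\mathcal B}-K_{\mathcal B}^+]\,\ln\frac1{1-w}.$$

*Proof.* At any moment, let $\mu'$ be the true conditional law of $Y$ given all that both policies have seen, and let $\nu'$ be the posterior of $\mathcal A$. The potential $\Phi=\mathrm{KL}(\mu'\|\nu')$ is nonnegative and starts at $\mathrm{KL}(\mu\|\nu)$.

Suppose that $\mathcal B$ checks a story that is fake with $\mu'$-probability $\pi$. This conditions $\mu'$ on a function of $Y$ and leaves $\nu'$ unchanged. The expected increase of $\Phi$ is therefore
$$h(\pi)\le\pi\ln\frac1w+(1-\pi)\ln\frac1{1-w}.$$

Now let $o$ consist of $x_t$ and the new coins and verdicts of $\mathcal A$ at step $t$. Both posteriors are updated with the same likelihood of $o$. By the chain rule, the expected decrease of $\Phi$ is the divergence between the laws of $o$ predicted by $\mu'$ and by $\nu'$. Since $x_t$ is a function of $o$, this is at least $\mathrm{KL}(P_{t,q_t}\|P_{t,p_t})$. Summing all these changes proves the lemma. ∎

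Define $\psi_\delta(z)=\ln(1+e^{\delta z})/\delta$. Given $z\ge0$ and $\beta>0$, take $\delta=d/\beta$ and $w=e^{\delta z}/(1+e^{\delta z})$. The two logarithms in Lemma 1 become $\delta(\psi_\delta(z)-z)$ and $\delta\psi_\delta(z)$. With (1), we obtain
$$z\,\mathbb EK_{\mathcal B}^++\beta\sum_t\mathbb E(q_t-p_t)^2\le\psi_{d/\beta}(z)\,\mathbb EK_{\mathcal B}+\frac\beta d\,\mathrm{KL}(\mu\|\nu). \tag{4}$$

### 3.2 CURB for dependent stories

> **Algorithm 1: CURB$(m)$**, for a positive integer $m$.
> Just after exposure $t$ of an unchecked story, check that story with probability $p_t/m$.

In continuous time, the checking intensity of a story is its exposure intensity times its posterior probability of being fake, divided by $m$. This is the rule of [1], with $m$ in the role of the square root of their trade-off parameter.

**Theorem 2.** *Let $\nu=\mu$. Put $\lambda=1$ for oblivious exposures and $\lambda=2$ in general. For every informed policy $\mathcal B$, CURB$(m)$ satisfies*
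$$\mathbb EM=m\,\mathbb EK\le\lambda\,\mathbb EM_{\mathcal B}+\psi_d(m)\,\mathbb EK_{\mathcal B}.$$
*Its competitive ratio is thus at most $(1+c/m)\max\{\lambda,\psi_d(m)/c\}$. For $m=c$ and oblivious exposures, this equals $2\rho(cd)$.*

*Proof.* The equality follows by summing
$$\mathbb E[A_ty_t]=\mathbb E[A_tp_t]=m\,\mathbb P(\text{CURB checks at step }t). \tag{5}$$
For the inequality, we use
$$A_ty_t\le A_ty_tp_t+y_t(1-p_t). \tag{6}$$
By the law of total variance and (3),
$$\mathbb E[y_t(1-p_t)]=\mathbb E[p_t(1-p_t)]=\mathbb E[q_t(1-q_t)]+\mathbb E(q_t-p_t)^2\le\mathbb E[B_ty_t]+\mathbb E(q_t-p_t)^2. \tag{7}$$

*General exposures.* The quantity $\mathbb E[(1-B_t)A_ty_tp_t]$ is $m$ times the probability that, at step $t$, CURB checks a fake story that $\mathcal B$ has already checked. Each such story is checked by CURB at most once. Hence
$$\sum_t\mathbb E[A_ty_tp_t]\le\mathbb EM_{\mathcal B}+m\,\mathbb EK^+_{\mathcal B}.$$
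Together with (6) and (7), this gives, with $\lambda=2$,
$$\mathbb EM\le\lambda\,\mathbb EM_{\mathcal B}+m\,\mathbb EK_{\mathcal B}^++\sum_t\mathbb E(q_t-p_t)^2. \tag{8}$$

*Oblivious exposures.* Condition on $\omega$ and fix a story $s$ with $N$ exposures. Call the last $\min(N,m)$ of them *late* and the others *early*. Let $C$ be the event that CURB checks $s$ at an early step. Then
$$\sum_{t\text{ early}}\mathbb E[A_ty_tp_t]=m\,\mathbb P(Y_s=1,\,C),\qquad\sum_{t\text{ late}}\mathbb E[A_ty_t]\le\min(N,m)\,\mathbb P(Y_s=1,\,\text{not }C).$$
Since $C$ is empty when $N\le m$, the two sums total at most $\min(N,m)\,\mathbb P(Y_s=1)$. Also,
$$\min(N,m)\,Y_s\le\sum_{t\text{ late}}B_ty_t+m\,Y_s\,\mathbf 1\{\mathcal B\text{ checks }s\}.$$
Apply (6) and (7) at the early steps only. Each term $B_ty_t$ is then charged once. Summing over $s$ and averaging over $\omega$ gives (8) with $\lambda=1$.

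In both cases, (4) with $z=m$ and $\beta=1$ completes the proof. ∎

The experiments of [1] use flagging probabilities $0.3$ and $0.01$, for which $d>0.2$. With oblivious exposures and $c\ge20$, CURB$(c)$ is then $2.01$-competitive under every prior.

### 3.3 Optimizing for a strong crowd and an unknown prior

Let $R=e/(e-1)$, $\gamma=1-1/c$ and $R_c=1/(1-\gamma^c)\le R$.

> **Algorithm 2.** For each story $s$, independently draw $\xi_s\in\{1,\dots,c\}$ with $\mathbb P(\xi_s=j)=R_c\gamma^{c-j}/c$.
> Just before exposure $t$ of an unchecked story, declare the exposure *suspicious* with probability $g_t=\max\{0,4p_t-3\}$.
> Check $s$ just before its $\xi_s$-th suspicious exposure takes place.

**Theorem 3.** *Let $\mathrm{KL}(\mu\|\nu)<\infty$ and $\varepsilon\in(0,1]$. For general exposures and every informed policy $\mathcal B$, the cost of Algorithm 2 with prior $\nu$ is at most*
$$(R+\varepsilon)\,\mathbb EM_{\mathcal B}+\psi_{\varepsilon d/16}\big((R+\varepsilon)c\big)\,\mathbb EK_{\mathcal B}+\frac{16}{\varepsilon d}\,\mathrm{KL}(\mu\|\nu).$$
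*For $\nu=\mu$, its competitive ratio is at most $e/(e-1)+O(\ln(cd)/(cd))$ as $cd\to\infty$.*

*Proof.* Draw all coins in advance. Fix $s$, and condition on $Y$, $\omega$, all marks and all coins except $\xi_s$. This fixes the run of $\mathcal B$. It also fixes the number $n$ of suspicious exposures that $s$ would have if $\xi_s$ were infinite. The actual run agrees with that run until $s$ is checked. So $s$ has $\min(\xi_s,n)$ suspicious exposures, counting the one that triggers the check.

*Genuine stories.* The probabilities of $\xi_s$ are nondecreasing in $j$, so $\xi_s$ stochastically dominates a uniform variable on $\{1,\dots,c\}$. Also, $\min(\xi_s,n)\ge\xi_s\min(n,c)/c$. The expected cost of $s$ is therefore
$$c\,\mathbb P(\xi_s\le n)\le\min(n,c)\le2\,\mathbb E\min(\xi_s,n).$$

*Fake stories.* For $1\le j\le c$, we have $c\,\mathbb P(\xi_s=j)+\mathbb P(\xi_s>j)=R_c$. Thus the check and the suspicious exposures together have expected cost $R_c\min(n,c)$. The remaining cost is the number of unsuspicious exposures before the check. Write it as $U+U'$, where $U$ counts those with $B_t=1$. Let $N$ be the number of all exposures of $s$ with $B_t=1$.

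If $\mathcal B$ never checks $s$, then $n\le N-U$. If it does, we use $\min(n,c)\le c$ and $U\le N$. Since $R>3/2$, in either case the expected cost of $s$ is at most
$$RN+Rc\,\mathbf 1\{\mathcal B\text{ checks }s\}+\mathbb E[U'-U/2].$$

Summing over stories and removing the conditioning bounds the total cost by
$$R\,\mathbb EM_{\mathcal B}+Rc\,\mathbb EK_{\mathcal B}^++\sum_t\mathbb E[A_tZ_t],$$
where, dropping the index $t$,
$$Z=2(1-q)g-\tfrac12Bq(1-g)+(1-B)q(1-g).$$
Put $\beta=16/\varepsilon$. Lemma 10 in the Appendix shows that
$$Z\le\beta(q-p)^2+\varepsilon Bq+\varepsilon(1-B)qg.$$
A story has at most $c$ suspicious exposures, so $\sum_t\mathbb E[A_t(1-B_t)q_tg_t]\le c\,\mathbb EK^+_{\mathcal B}$. The cost is therefore at most
$$(R+\varepsilon)\big(\mathbb EM_{\mathcal B}+c\,\mathbb EK_{\mathcal B}^+\big)+\beta\sum_t\mathbb E(q_t-p_t)^2,$$
and (4) gives the first claim. For the second, take $\varepsilon=16\ln(cd)/(cd)$ and use $\psi_\delta(z)\le z+e^{-\delta z}/\delta$. ∎

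**Unknown sources.** Suppose that each story has a known source, that source $j$ publishes $n_j$ stories, and that $\mu$ is invariant under permutations within each source. The dependence between sources may be arbitrary and unknown.

Let $\nu$ draw an independent uniform rate for each source, and then independent labels at these rates. If $y$ has $k_j$ fake stories from source $j$, then
$$\mu(y)\le\prod_j\binom{n_j}{k_j}^{-1}=\nu(y)\prod_j(n_j+1).$$
The additive term of Theorem 3 is thus at most $\frac{16}{\varepsilon d}\sum_j\ln(n_j+1)$. Here $p_t$ is a ratio of integrals of univariate polynomials of degree at most $n_j$, so the algorithm needs only polynomially many arithmetic operations.

### 3.4 Optimizing for a weak crowd

Assume now a homogeneous crowd and $\nu=\mu$. The mutual information between a mark and a label of mean $p$ is $\iota(p)=pD-\mathrm{KL}(P_p\|P_0)$. Since $\mathrm{KL}(P_p\|P_0)\le\chi^2(P_p\|P_0)=p^2J(0)$, inequality (2) gives
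$$(1-2\Lambda p)\,pD\le\iota(p)\le pD. \tag{9}$$
The function $\iota(p)$ is the entropy of $P_p$ minus an affine function of $p$. Hence $\mathbb E\iota(p_t)=\mathbb E\iota(q_t)+\mathbb E\,\mathrm{KL}(P_{q_t}\|P_{p_t})$. Using (3) and $\iota(0)=\iota(1)=0$, we get
$$\sum_t\mathbb E\iota(p_t)\le D\,\mathbb EM_{\mathcal B}+\sum_t\mathbb E\,\mathrm{KL}(P_{q_t}\|P_{p_t}). \tag{10}$$

> **Algorithm 3: THRESHOLD$(\theta,m)$.**
> Just before exposure $t$ of an unchecked story, if $p_t\ge\theta$, check that story with probability $1/m$.

**Theorem 4.** *Let the crowd be homogeneous with $\Lambda cD\le1/16$, and let $\theta=\sqrt{cD/\Lambda}$. For general exposures, THRESHOLD$(\theta,c)$ has competitive ratio at most*
$$\frac{\ln2}{cD}+5\sqrt{\frac{\Lambda}{cD}}.$$

*Proof.* By (9), (10) and Lemma 1 with $w=1/2$, the steps with $p_t<\theta$ cost at most
$$\sum_t\mathbb E\big[p_t\mathbf 1\{p_t<\theta\}\big]\le\frac{\mathbb EM_{\mathcal B}+(\ln2/D)\,\mathbb EK_{\mathcal B}}{1-2\Lambda\theta}.$$
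Let $V_t=A_t\mathbf 1\{p_t\ge\theta\}$. A step with $V_t=1$ has expected cost at most 2, and it triggers a check with probability $1/c$. Splitting on $B_t$ as in Theorem 2 gives
$$\theta\sum_t\mathbb EV_t\le\sum_t\mathbb E[V_ty_t]\le\mathbb EM_{\mathcal B}+c\,\mathbb EK^+_{\mathcal B}.$$
Since $cD<\ln2$ and $2\Lambda\theta\le1/2$, the ratio is at most $(1+4\Lambda\theta)\ln2/(cD)+2/\theta$. The claim follows from $4\ln2+2<5$. ∎

The same inequalities describe the trade-off between flags and exposures in absolute terms.

**Proposition 5.** *Let the crowd be homogeneous, $\varphi=\mathbb E\sum_sY_s$ and $0<\theta<1/(2\Lambda)$. THRESHOLD$(\theta,1)$ satisfies*
$$\mathbb EK\le\frac\varphi\theta,\qquad\mathbb EM\le\frac{H(Y)}{(1-2\Lambda\theta)D}.$$
*Every informed policy with $\mathbb EK\le\varphi/\theta$ satisfies*
$$\mathbb EM\ge\frac{I(Y;x_1,\dots,x_T\mid\omega)-\varphi\,(1+\ln(1+1/\theta))}{D}.$$

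*Proof.* Each check finds a fake story with conditional probability at least $\theta$, which bounds $\mathbb EK$. Harm occurs only when $p_t<\theta$. At such a step, the mark lowers the expected posterior entropy of $Y$ by $\iota(p_t)$. These decreases total at most $H(Y)$, and (9) bounds $\mathbb EM$.

For the converse, let $\mathcal A$ never check. By the chain rule, the left side of (10) is then the stated mutual information. Apply Lemma 1 with $w=\theta/(1+\theta)$, using $\mathbb EK^+_{\mathcal B}\le\varphi$ and $\ln(1+\theta)\le\theta$. ∎

Suppose that stories spread widely enough for the mutual information to be $(1-o(1))H(Y)$, that $\Lambda\theta\to0$, and that $\varphi\ln(1/\theta)=o(H(Y))$. The least misinformation achievable with $\varphi/\theta$ expected checks is then $(1+o(1))H(Y)/D$. In this regime, dependence matters only through the joint entropy of the labels.

## 4 Lower bounds

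In this section, the crowd is homogeneous and all exposure sequences are deterministic. Unless stated otherwise, $D>0$.

### 4.1 Hiding one fake story

Fix $\pi,\varepsilon\in(0,1)$ and let $\ell\to\infty$, with all other parameters fixed. Put $v=\lfloor\pi\ell\rfloor$, and let $Q$ be the largest power of two not exceeding $\binom\ell v$. Then $\ln Q=(h(\pi)+o(1))\ell$. Fix an injection $\mathrm{enc}$ from the field $\mathbb F_Q$ into the binary words of length $\ell$ with $v$ ones.

A *group* consists of $Q$ stories indexed by $\mathbb F_Q$. Exactly one is fake, and its index $W$ is uniform. To *play* the group is to expose its stories in a fixed cyclic order for
$$L=\lfloor(1-\varepsilon)\ln Q/D\rfloor$$
rounds.

**Lemma 6.** *Suppose that a policy sees only the marks of a played group, its own verdicts in that group, and randomness independent of $W$ and the marks. The probability that $W$ is among its first $\ell^2$ checks in the group is $o(1)$, uniformly over policies.*

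*Proof.* Let $C$ be the set of the first $\ell^2$ indices, or fewer, that the policy checks when every verdict is answered "genuine". This set depends only on the marks and the randomness, and the event in question is $W\in C$.

Let $\mathbb P_0$ be the law under which all marks are drawn from $P_0$. Given $W=j$, the marks have a density $X_j$ with respect to $\mathbb P_0$, and $\ln X_j$ is a sum of $L$ i.i.d. bounded terms of mean $D$. By the law of large numbers, $\mathbb P(X_W>Q^{1-\varepsilon/2})=o(1)$. Hence
$$\mathbb P(W\in C)\le o(1)+\frac1Q\sum_jQ^{1-\varepsilon/2}\,\mathbb P_0(j\in C)\le o(1)+\ell^2Q^{-\varepsilon/2}=o(1).\qquad∎$$

We will also use the identity
$$\max_{\pi}\Big[z\pi+\frac{h(\pi)}D\Big]=\psi_D(z), \tag{11}$$
where the maximum is attained at $\pi=e^{Dz}/(1+e^{Dz})$.

### 4.2 The bound for CURB is sharp

**Theorem 7.** *For a homogeneous crowd with $D>0$, the competitive ratio of CURB$(m)$ on deterministic exposure sequences is at least $(1+c/m)\max\{1,\psi_D(m)/c\}$.*

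*Proof.* By (5), the cost of CURB is $(1+c/m)\,\mathbb EM$. One exposure of a story known to be fake gives the ratio $1+c/m$.

Next, take a group and $\ell$ further stories whose labels spell $\mathrm{enc}(W)$. Play the group, and then expose each further story $\ell$ times. An informed policy can check the further stories and then story $W$ at the start, so $\mathrm{OPT}\le c(\ell+1)$.

By (5), CURB makes at most $L$ checks in the group in expectation. It therefore makes more than $\ell^2$ with probability $o(1)$. By Lemma 6, it suffers $(1-o(1))L$ expected exposures to story $W$.

It checks with probability at most $1/m$ after each exposure, so each of the other $v$ fake stories contributes at least $(1-o(1))m$ expected exposures. Thus
$$\mathbb EM\ge\Big(m\pi+(1-\varepsilon)\frac{h(\pi)}D-o(1)\Big)\ell.$$
Apply (11) and let $\varepsilon\to0$. ∎

For any $\kappa>0$, take binary flags with $f_1\to f_0$ and $c\to\infty$ such that $cd=\kappa$. Then $cD\to\kappa$. So the function $2\rho(\kappa)$ in Theorem 2 cannot be lowered at any $\kappa$.

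### 4.3 A bound for every online policy

On the last instance, a better policy could simply buy the code word. We now make it impossible to know in time which code word to buy.

**Theorem 8.** *For a homogeneous crowd with $D>0$, every online policy has competitive ratio at least $\max\{R_c,\rho(cD)\}$. This holds even if the policy knows $\mu$ and the exposure sequences are deterministic. If $D=0$, no online policy has a finite ratio.*

*Proof.* The bound $R_c$ is the ski rental bound [4]. Expose a story known to be fake $N$ times, where $\mathbb P(N\ge j)=\gamma^{j-1}$. Every online policy has expected cost at least $c$, while $\mathbb E\min(N,c)=c/R_c$. We turn to $\rho(cD)$.

*The prior.* Let $r=\ell^2$, $k=\ell^3$ and $G=\ell^5$. For $i\in[k]$ and $g\in[G]$, create a group $(i,g)$. The fake indices $W_{i,g}$ are independent. For large $\ell$, we can fix distinct points $\alpha_1,\dots,\alpha_k,\beta_1,\dots,\beta_{k+r}$ in $\mathbb F_Q$.

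For each $\sigma\in[G]^k$, independently given the indices, draw a uniform polynomial $F_\sigma$ of degree less than $k+r$ subject to
$$F_\sigma(\alpha_i)=W_{i,\sigma_i}\qquad\text{for all }i\in[k].$$
Call the $k+r$ values $F_\sigma(\beta_j)$ its *shares*. *Block* $\sigma$ consists of $\ell(k+r)$ new stories, whose labels spell the encodings of these shares.

By interpolation, the shares of a block together determine its $k$ indices. On the other hand, any $r$ of its shares are independent and uniform, given all indices and all other blocks.

*The exposures.* Draw $\sigma$ uniformly, independently of the labels. In phase $i=1,\dots,k$, play group $(i,\sigma_i)$. In a final phase, expose each story of block $\sigma$ exactly $c$ times. A phase begins when the story of its first exposure is announced.

An informed policy can check block $\sigma$ and then the fake stories of the $k$ played groups at the start. For every $\sigma$, therefore,
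$$\mathrm{OPT}\le c\,(\ell(k+r)+k). \tag{12}$$

*The online cost.* We show that the expected cost of any online policy is at least $(1-o(1))\Gamma$, where
$$\Gamma=(k-1)L+cv(k+r)=O(\ell^4).$$
It suffices to prove this for $\min\{M+cK,\Gamma\}$. That quantity is unchanged if we stop the policy from checking after $n=\lceil\Gamma/c\rceil$ checks, so we do.

Say that a story *points to* $(i,g)$ if it lies in group $(i,g)$ or in a block $\sigma'$ with $\sigma'_i=g$. For each $i$, a story points to at most one pair $(i,g)$. Let $E_i$ be the event that no story pointing to $(i,\sigma_i)$ is checked before phase $i$. The history before that phase is independent of $\sigma_i$. Hence
$$\mathbb P(E_i)\ge1-n/G=1-o(1).$$

Now fix $i$ and condition on $\sigma$. Consider the policy's coins, the marks of earlier phases, and the labels of all stories that do not point to $(i,\sigma_i)$. These are jointly independent of $W_{i,\sigma_i}$ and the marks of phase $i$. They determine whether $E_i$ occurs and, if it does, the history before phase $i$.

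On $E_i$, the first $r$ checks of phase $i$ touch at most $r$ shares in blocks that point to $(i,\sigma_i)$, and no share of those blocks was touched earlier. Each newly touched share is uniform given all indices, all marks up to the end of phase $i$, and everything revealed before. We may thus replace these shares by fresh uniform elements without changing the joint law.

Lemma 6 now applies. With probability $1-o(1)$, uniformly in $i$, the fake story of phase $i$ is checked neither before the phase nor among its first $r$ checks. In that case, either the phase contains more than $r$ checks or all $L$ harmful exposures occur. Since $cr\ge L$ for large $\ell$, the phase costs at least $L$. We count this for $i=1,\dots,k-1$.

On $E_k$, no story of block $\sigma$ is checked before phase $k$. Each of its $v(k+r)$ fake stories then costs at least $c$ from phase $k$ on, through a check or through its exposures. These costs are disjoint from those of the first $k-1$ phases, and all the amounts counted add up to $\Gamma$. Linearity of expectation proves the claim.

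*Conclusion.* By (12), some fixed $\sigma$ gives a ratio of at least
$$\pi+(1-\varepsilon)\frac{h(\pi)}{cD}-o(1).$$
Apply (11) with $z=c$ and let $\varepsilon\to0$.

If $D=0$, take $L=a\ell$ for an arbitrary fixed positive integer $a$. Lemma 6 still holds, because $X_j\equiv1$. The same argument gives a ratio of at least $a/c$. ∎

**Corollary 9.** *Consider homogeneous crowds with $D>0$ and $\Lambda$ bounded by a constant. For oblivious and for general exposures, the best competitive ratio of an online policy that knows the prior is $\Theta(1+1/(cD))$. It is $(1+o(1))\ln2/(cD)$ as $cD\to0$, and it tends to $e/(e-1)$ as $cD\to\infty$.*

*Proof.* We have $\max\{1,\ln2/\kappa\}\le\rho(\kappa)\le1+\ln2/\kappa$, and $d=\Theta(D)$ by (2). Theorems 2 and 8 give the first claim, and Theorems 4 and 8 give the second. Since $D\le\ln\Lambda$, the limit $cD\to\infty$ forces $c\to\infty$ and so $R_c\to e/(e-1)$. Theorems 3 and 8 give the third claim. ∎

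## 5 Conclusions

We have shown that an informative crowd lets a site handle arbitrary dependence between stories without planning which verdicts to learn from. It is enough to keep a joint posterior and react to the story being shown. For homogeneous crowds with bounded likelihood ratios, the loss against a fully adaptive benchmark is governed by $cD$, the information the crowd supplies during as many exposures as one check is worth.

Several questions remain. At intermediate values of $cD$, we determine the best ratio only up to a constant factor. The priors in our lower bounds involve very many stories, and natural families of priors may allow better ratios. Finally, our model has instantaneous checks, a price in place of a hard capacity, and known flagging laws. We do not know whether a similar guarantee holds when checks wait in a queue.

## Appendix

**Lemma 10.** *Let $p,q\in[0,1]$ and $B\in\{0,1\}$, with $q\in\{0,1\}$ if $B=0$. Let $g=\max\{0,4p-3\}$, $\varepsilon\in(0,1]$ and $\beta=16/\varepsilon$. Then*
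$$2(1-q)g-\tfrac12Bq(1-g)+(1-B)q(1-g)\le\beta(q-p)^2+\varepsilon Bq+\varepsilon(1-B)qg.$$

*Proof.* Call the left side $Z$.

Suppose first that $B=1$ or $q=0$, so that $Z=2(1-q)g-q(1-g)/2$. If $g=0$, then $Z\le0$. Otherwise $p>3/4$, $g\le p$ and $1-g=4(1-p)$, which give
$$Z\le2(1-q)p-2q(1-p)=2(p-q).$$
This is at most $\beta(q-p)^2$ unless $0<p-q<2/\beta$. In that case $q>1/2$, so $B=1$ and $Z<4/\beta=\varepsilon/4\le\varepsilon Bq$.

Suppose now that $B=0$ and $q=1$. With $u=1-p$, we have $Z=1-g\le4u$. If $u\ge4/\beta$, then $Z\le\beta u^2$. Otherwise $4u<\varepsilon\le1$, and since $\beta\ge16$,
$$Z-\beta u^2\le4u\,(1-\beta u/4)\le\varepsilon(1-4u)=\varepsilon g.\qquad∎$$
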